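# Low-rank matrix recovery without moment assumptions, and from 3-designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that nuclear norm minimization recovers every $d_1\times d_2$ matrix of rank $r$ from $O(r(d_1+d_2))$ i.i.d. linear measurements under two conditions on quantiles. The sensing matrix may have dependent entries and no finite moments. In particular, isotropy and a small-ball condition suffice, although $\ell_1$ minimization is known to fail under the same conditions. The argument also shows that $O(rn\log^3(2r))$ rank-one measurements from any complex projective 3-design recover all $n\times n$ Hermitian matrices of rank $r$. For phase retrieval from a general 3-design, this lowers the known bound from $n^{5/3}\log^2 n$ to the optimal order $n$. Finally, if the sensing matrix has two moments and the noise has four, penalized least squares attains the minimax rate with no logarithmic loss.

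## 1 Introduction

What does a convex relaxation cost when the data are heavy-tailed? With Gaussian measurements, it costs only a constant factor. Minimizing the $\ell_1$ norm recovers sparse vectors stably from an optimal number of measurements, and minimizing the nuclear norm does the same for low-rank matrices [5, 21].

For vectors, heavy tails change the answer. Lecué and Mendelson [15] constructed isotropic measurement vectors, satisfying a small-ball condition, for which $\ell_1$ minimization needs a power of the dimension to recover even 1-sparse vectors. Combinatorial search still succeeds with logarithmically many measurements. They called this gap the price of convex relaxation.

For matrices, the known guarantees of optimal order assume light tails, or extra moments together with special structure such as independent entries. This leaves a basic question:

> *Does nuclear norm minimization need higher moments to succeed with an optimal number of measurements?*

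A concrete case arises in phase retrieval and quantum tomography. There the measurements are often drawn from a *$t$-design*, a distribution on rank-one $n\times n$ matrices that matches the first $t$ moments of the uniform one. Gross, Krahmer and Kueng [10] showed that some 2-designs need order $n^2$ measurements to recover a rank-one matrix. For 4-designs, a nearly linear number suffices [13]. For general 3-designs, the bound of [10] is $O(n^{5/3}\log^2 n)$, which leaves open whether a linear number is enough.

We show that higher moments are unnecessary, and that a linear number of measurements is enough for every 3-design.

### 1.1 Why should matrices be easier than vectors? An example

A standard way to analyze a convex relaxation is to replace a point of the norm ball by a random simple point with the same mean. Consider $x=(1,\dots,1)/n$. For any random $k$-sparse vector, some coordinate vanishes with probability at least $1-k/n$. A measurement with a large spike in that coordinate therefore sees an error that almost always has the same sign.

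The matrix $I/n$ behaves differently. It is the mean of the rank-one matrix $gg^\top/n$, where $g$ is a vector of random signs. Any linear measurement of the error is a centered quadratic polynomial in $g$. Unless it vanishes identically, it takes each sign with constant probability. So a vote among independent low-rank approximations cannot be pushed consistently in one direction, however large the sensing matrix is.

### 1.2 Contributions and organization

Sections 2 and 3 describe the model and the method, and Section 4 states the results. The table compares numbers of measurements, with $d=d_1+d_2$.

| Sensing matrix | Earlier bound | This paper |
|---|---|---|
| Dependent entries, small-ball condition | $rd$, sub-Gaussian [24] | $rd$, no moments |
| i.i.d. entries | $rd$, four moments [12] | $rd$, two moments |
| $aa^\top$, i.i.d. coordinates | $rn$, more than four moments [11] | $rn$, two moments |
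| Any 3-design, $r=1$ | $n^{5/3}\log^2n$, fixed signal [10] | $n$, all signals |
| Multi-qubit stabilizer states | $r^3n\log n$ [14] | $rn\log^3(2r)$, for any 3-design |

Section 5 discusses what remains open, and Sections 6–9 contain the proofs.

### 1.3 Related work

**Low-rank recovery.** Rank-one measurements with sub-Gaussian vectors are treated in [4, 6, 13]. Huang and Li [11] allow coordinates with $4+\delta$ moments, and also remove the logarithm from the bound of [13] for 4-designs. Many results use Mendelson's small-ball method [16, 24], which requires a bound on the operator norm of a Rademacher sum of the sensing matrices. For a general isotropic ensemble, truncation and the matrix Bernstein inequality lead along this route to $rd\log d$ measurements.

In the noisy problem, the minimax rate is known for light-tailed sensing matrices [5, 18]. Fan, Wang and Zhu [8] allow heavy-tailed noise, but their matrix sensing guarantee assumes sub-Gaussian sensing matrices.

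**Proof techniques.** Extending a lower bound from simple vectors to a norm ball by random approximation is Maurey's method, used for sparse recovery in [15, 20]. The paper [15] combines it with a VC bound. Our averaging argument follows the margin bound of Schapire, Freund, Bartlett and Lee [22]. Depersin and Lecué [7] use Gaussian rounding to pass from vectors to positive semidefinite matrices, and Proposition 3 is an argument of that kind. For the noise we use the barrier potential of [3], in the variational form of [1]. It was applied to heavy-tailed sums in [23].

The ingredient we add is the vote described above. It removes the need for any upper bound on the sampled matrices.

### 1.4 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\langle X,U\rangle=\operatorname{Re}\operatorname{tr}(X^*U)$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$. Singular values are $s_1\ge s_2\ge\cdots$, and $\tau_r(M)=\sum_{j>r}s_j(M)$. The letters $c,C$ denote positive absolute constants unless stated otherwise. Throughout, $\alpha=1/324$.

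## 2 Formal model

### 2.1 Trace measurements

Let $\mathbb H$ be either $\mathbb F^{d_1\times d_2}$ or the space of Hermitian matrices with $d_1=d_2=n$. For an unknown $M\in\mathbb H$ we observe
$$y_i=\langle X_i,M\rangle+\xi_i,\qquad i=1,\dots,N,$$
where the $X_i$ are independent copies of a random matrix $X\in\mathbb F^{d_1\times d_2}$. Put $\mathcal A U=N^{-1/2}(\langle X_i,U\rangle)_{i\le N}$ and
$$\mathcal E_r=\{U\in\mathbb H:\ \|U\|_*\le 8\sqrt r\,\|U\|_F\}.$$

**Assumption 1 (Quantile conditions).** There are $\beta\in(0,1]$ and $L\ge\kappa>0$ such that:

- *Small ball:* $\mathbb P(|\langle X,U\rangle|\ge\kappa\|U\|_F)\ge\beta$ for all $U\in\mathcal E_r$.
- *Tightness:* $\mathbb P(|u^*Xv|>L)\le\beta/2$ for all unit vectors $u,v$.

If $\mathbb E|u^*Xv|^2\le1$ for all unit $u,v$, as for isotropic $X$, then tightness holds with $L=\sqrt{2/\beta}$.

### 2.2 Designs

A random vector $a\in\mathbb C^n$ with $\|a\|_2^2=n$ is a *$t$-design* if $\mathbb E(aa^*)^{\otimes t}$ is the same as for the uniform distribution on that sphere. The sensing matrix is then $X=aa^*$, and $\mathbb H$ is the space of Hermitian matrices. Every orbit of the multi-qubit Clifford group, including the set of stabilizer states, is a 3-design [25].

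## 3 Methodology

### 3.1 Estimators

We study two standard convex programs, with no truncation or reweighting of the data:
$$\min_{Z\in\mathbb H}\ \|Z\|_*\quad\text{subject to}\quad \frac1N\sum_{i=1}^N(y_i-\langle X_i,Z\rangle)^2\le\eta^2, \tag{1}$$
$$\min_{Z\in\mathbb H}\ \frac1N\sum_{i=1}^N(y_i-\langle X_i,Z\rangle)^2+\lambda\|Z\|_*. \tag{2}$$
The proofs remain valid if we add constraints that $M$ satisfies. Adding $Z\succeq0$ to (1) gives PhaseLift.

### 3.2 Plan of the analysis

The main task is to prove restricted strong convexity:
$$\|\mathcal AU\|_2\ge\gamma\|U\|_F\qquad\text{for all }U\in\mathcal E_r. \tag{3}$$
The usual Rademacher sum may have infinite expected norm. Counting parameters does not apply directly either, because $\mathcal E_r$ has nonempty interior. We proceed in two steps.

**Step 1: Rank reduction by random signs.** Given a singular value decomposition $U=\sum_js_ju_jv_j^*$ and independent uniform signs $g_j$, form
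$$V=\Big(\sum_jg_j\sqrt{s_j}\,u_j\Big)\Big(\sum_lg_l\sqrt{s_l}\,v_l\Big)^*. \tag{4}$$
A *$k$-rounding* of $U$ is an average of $k$ independent copies of $V$. It has rank at most $k$. Its accuracy on a matrix $X$ is governed by
$$\rho_U(X)=\Big(\sum_{j,l}s_js_l\,|u_j^*Xv_l|^2\Big)^{1/2}=\|(UU^*)^{1/4}X(U^*U)^{1/4}\|_F.$$

**Step 2: Voting.** We draw several roundings and accept $X$ when nearly all of them report a large measurement. If $\langle X,U\rangle$ is small, acceptance is unlikely for *every* $X$. The acceptance regions have few parameters, so a VC bound applies to them.

## 4 Theoretical results

Our first result gives the optimal number of measurements under Assumption 1.

**Theorem 1.** *Suppose that Assumption 1 holds and*
$$N\ge C\,\frac{L^2}{\kappa^2}\,\frac{\log^2(2/\beta)}{\beta}\;rd .$$
*Then (3) holds with $\gamma=\kappa\sqrt\beta/9$, with probability at least $1-4e^{-c\beta N}$. On this event, for every $M\in\mathbb H$ and every noise vector with $N^{-1}\sum_i\xi_i^2\le\eta^2$, each solution $\widehat M$ of (1) satisfies*
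$$\|\widehat M-M\|_F\le\frac{\tau_r(M)}{\sqrt r}+\frac{2\eta}{\gamma}. \tag{5}$$
*In particular, without noise all matrices of rank at most $r$ are recovered exactly.*

Section 6 proves the theorem. Section 7 verifies its hypothesis for the following ensembles.

**Corollary 1.** *Fix a real random variable $z$ with mean $0$ and variance $1$. In each case below, Assumption 1 holds for all $r$, with constants that depend at most on the law of $z$. Hence $O(rd)$ measurements suffice.*

*(a) $X$ has i.i.d. entries distributed as $z$, and $\mathbb H=\mathbb R^{d_1\times d_2}$.*

*(b) $X=aa^\top$, where $a$ has i.i.d. coordinates distributed as $z$, the variable $z^2$ is not constant, and $\mathbb H$ is the space of real symmetric matrices.*

*(c) $X=aa^*$ for a 4-design $a$.*

The condition on $z^2$ is necessary, since otherwise $e_1e_1^\top$ and $e_2e_2^\top$ give the same measurements. Part (c) recovers a result of [11].

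For 3-designs, the small-ball probability may decay with $r$. Applying the argument at several scales avoids a polynomial loss.

**Theorem 2.** *Let $X=aa^*$ for any 3-design $a$, and let $N\ge Crn\log^3(2r)$. With probability at least $1-e^{-n}$, both (3) and the guarantee (5) hold with $\gamma=1/30$.*

When the noise is centered, the error also decreases with $N$.

**Theorem 3.** *Suppose that $M$ has rank at most $r$, that the pairs $(X_i,\xi_i)$ are i.i.d., and that*
$$\mathbb E|u^*Xv|^2\le\nu^2\ \text{ for all unit }u,v,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^4\mid X]\le\sigma^4 .$$
*Set $\lambda=52\,\sigma\nu\sqrt{d/N}$ and fix $\delta\in(0,1)$. Outside an event of probability $\delta+e^{-d}$, whenever (3) holds, each solution of (2) satisfies*
$$\|\widehat M-M\|_F\le C\sigma\Big(\frac{\nu}{\gamma^2}+\frac1{\nu\delta r}\Big)\sqrt{\frac{rd}{N}} .$$

Theorems 2 and 3 are proved in Sections 8 and 9. We comment on three aspects of these results.

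**Sample complexity and error rate.** Matrices of rank $r\le\min(d_1,d_2)$ have order $rd$ degrees of freedom. So Theorem 1 is optimal in $r$ and $d$, and Theorem 2 is optimal for bounded $r$. Together with the lower bound in [10], Theorem 2 shows that $3$ is the least $t$ for which every $t$-design permits phase retrieval from $O(n)$ measurements. The rate $\sigma\sqrt{rd/N}$ in Theorem 3 cannot be improved even for Gaussian measurements and noise [5].

**Role of the small-ball condition.** Sampling one uniformly random entry, scaled by $\sqrt{d_1d_2}$, is isotropic. It needs order $d_1d_2$ measurements to distinguish $e_1e_1^\top$ from zero. So this condition cannot be dropped from Theorem 1.

**Role of tightness.** Let $X$ have independent centered Gaussian entries, with variance $1$ in position $(1,1)$ and $t^2\ge1$ elsewhere. The small-ball condition holds uniformly in $t$. For $N<d_1d_2$, the measurements of $e_1e_1^\top$ can be matched by a matrix supported on the other entries, whose norm scales as $1/t$. Program (1) therefore fails with probability tending to one as $t\to\infty$. So tightness cannot be dropped either.

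## 5 Discussion

Heavy tails separate $\ell_1$ minimization from combinatorial search. For the nuclear norm, they cost at most a constant factor under isotropy and a small-ball condition.

Two gaps remain. We do not know whether the factor $\log^3(2r)$ in Theorem 2 can be removed for growing $r$. Also, Theorem 3 uses a fourth moment of the noise and depends polynomially on $1/\delta$, and a different loss might do better. The absolute constants in our proofs are large, and we have not tried to optimize them.

## 6 Proof of Theorem 1

The proof combines three propositions. The first is a standard deterministic step.

**Proposition 1.** *If (3) holds, then so does (5).*

The second is the main estimate, and it makes no assumption on $X$. Write $\mu$ for the law of $X$ and $\mu_N$ for the empirical law of $X_1,\dots,X_N$.

**Proposition 2.** *Let $K\ge1$, $b\in(0,1]$ and $N\ge CK^2d\,b^{-1}\log^2(2/b)$. With probability at least $1-4e^{-bN/16}$, for all $U\in\mathbb F^{d_1\times d_2}$ and all $\theta>0$,*
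$$\mu_N\big(|\langle X,U\rangle|>\theta/2\big)\ \ge\ \tfrac13\,\mu\big(|\langle X,U\rangle|\ge\theta,\ \rho_U(X)\le K\theta\big)-b .$$

The third controls $\rho_U$ under $\mu$.

**Proposition 3.** *The tightness condition implies $\mathbb P(\rho_U(X)>6000L\|U\|_*)\le2\beta/3$ for every $U$.*

Apply Proposition 2 with $K=48000\sqrt r\,L/\kappa$ and $b=\beta/18$. For nonzero $U\in\mathcal E_r$, take $\theta=\kappa\|U\|_F$, so that $K\theta\ge6000L\|U\|_*$. By the small-ball condition and Proposition 3, the $\mu$-probability in Proposition 2 is at least $\beta/3$. Hence
$$\|\mathcal AU\|_2^2\ge\frac{\theta^2}4\Big(\frac\beta9-\frac\beta{18}\Big)=\frac{\kappa^2\beta}{72}\|U\|_F^2 .$$
This gives (3), and Proposition 1 gives (5). ∎

### 6.1 Proof of Proposition 1

Mirsky's inequality [17] states that $\|M+\Delta\|_*\ge\sum_j|s_j(M)-s_j(\Delta)|$ for all $M,\Delta$. Split the sum at $j=r$ and use $\sum_{j\le r}s_j(\Delta)\le\sqrt r\|\Delta\|_F$. This yields
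$$\|M\|_*-\|M+\Delta\|_*\le2\tau_r(M)+2\sqrt r\|\Delta\|_F-\|\Delta\|_* . \tag{6}$$
For $\Delta=\widehat M-M$, the left side is nonnegative because $M$ is feasible. If $\Delta\notin\mathcal E_r$, then (6) gives $\|\Delta\|_F\le\tau_r(M)/(3\sqrt r)$. If $\Delta\in\mathcal E_r$, then $\gamma\|\Delta\|_F\le\|\mathcal A\Delta\|_2\le2\eta$. ∎

### 6.2 Proof of Proposition 2

We use two properties of the rounding, proved in Section 6.2.1.

**Lemma 1.** *Fix $U$ and $X$. Let $\widetilde U$ be a $k$-rounding of $U$, and let $\zeta=\langle X,\widetilde U-U\rangle$. Then $\mathbb E\zeta^2\le2\rho_U(X)^2/k$ and $\mathbb P(\zeta\le0)\ge\alpha$.*

Set $k=\lceil32K^2/\alpha\rceil$ and $\ell=\lceil8\alpha^{-2}\log(4/b)\rceil$. For matrices $V_1,\dots,V_\ell$ of rank at most $k$ and $\theta>0$, define
$$G=\big\{X:\ \#\{t\le\ell:\langle X,V_t\rangle\le\theta/2\}\le\alpha\ell/2\big\}.$$
Let $\mathcal G$ be the class of all such sets.

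**Step 1: a uniform bound over $\mathcal G$.** Write a matrix of rank at most $k$ as $PQ^*$, where $P$ and $Q$ have $k$ columns. For fixed $X$, the expression $\langle X,PQ^*\rangle-\theta/2$ is a polynomial of degree at most two in $D=2kd+1$ real variables. The trace of $G$ on $2N$ given matrices is determined by $\ell$ sign patterns of these polynomials. By Lemma 5, the growth function of $\mathcal G$ satisfies
$$\log\Pi_{\mathcal G}(2N)\le\ell D\log(32eN/D).$$

The hypothesis gives $N/D\ge C'b^{-1}\log^2(2/b)$, where $C'$ can be made as large as we wish. Since $\ell=O(\log(2/b))$ and $\log(32ex)/x$ decreases for $x\ge1$, it follows that $\log\Pi_{\mathcal G}(2N)\le bN/16$.

Apply Lemma 4 with $\epsilon^2=b/2$, and use $\epsilon\sqrt{\mu(G)}\le\mu(G)/2+\epsilon^2/2$. With probability at least $1-4e^{-bN/16}$,
$$\mu_N(G)\ge\tfrac12\mu(G)-\tfrac b4\qquad\text{for all }G\in\mathcal G. \tag{7}$$
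From now on, fix a sample for which (7) holds.

**Step 2: a random member of $\mathcal G$.** Fix $U$ and $\theta$. Form $G$ from $\ell$ independent $k$-roundings of $U$. In this step $X$ is fixed, and probabilities refer to the roundings.

Suppose that $\langle X,U\rangle\le\theta/2$. By Lemma 1, each event $\langle X,V_t\rangle\le\theta/2$ has probability at least $\alpha$. Hoeffding's inequality gives
$$\mathbb P(X\in G)\le e^{-\alpha^2\ell/2}\le b/4. \tag{8}$$

Suppose instead that $\langle X,U\rangle\ge\theta$ and $\rho_U(X)\le K\theta$. By Lemma 1 and Chebyshev's inequality, each of the same events has probability at most $8K^2/k\le\alpha/4$. Therefore
$$\mathbb P(X\notin G)\le e^{-\alpha^2\ell/8}\le1/4. \tag{9}$$

**Step 3: averaging.** Take the expectation of (7) over the roundings. Using (8) on the left and (9) on the right gives
$$\mu_N\big(\langle X,U\rangle>\theta/2\big)+\tfrac b4\ \ge\ \tfrac38\,\mu\big(\langle X,U\rangle\ge\theta,\ \rho_U(X)\le K\theta\big)-\tfrac b4 .$$
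Add the same inequality for $-U$, noting that $\rho_{-U}=\rho_U$. The event (7) does not depend on $U$ or $\theta$, so the result holds for all of them at once. ∎

#### 6.2.1 Proof of Lemma 1

Put $B_{jl}=\sqrt{s_js_l}\,\langle X,u_jv_l^*\rangle$. For the matrix $V$ in (4),
$$\langle X,V-U\rangle=\sum_{j<l}(B_{jl}+B_{lj})\,g_jg_l .$$
This has mean zero and variance at most $2\sum_{j,l}B_{jl}^2\le2\rho_U(X)^2$. Averaging $k$ copies divides the variance by $k$. The average is still a centered polynomial of degree at most two in independent signs, so Lemma 3(b) gives $\mathbb P(\zeta\le0)\ge\alpha$. ∎

### 6.3 Proof of Proposition 3

By homogeneity, let $\|U\|_*=1$. For independent real standard Gaussian vectors $g,h$, put
$$p=\sum_jg_j\sqrt{s_j}\,u_j,\qquad q=\sum_lh_l\sqrt{s_l}\,v_l.$$
Fix $X$ with $\rho_U(X)>6000L$. The matrix with entries $\sqrt{s_js_l}\,u_j^*Xv_l$ has Frobenius norm $\rho_U(X)$. Let $B$ be its real or imaginary part, whichever has the larger norm. Then $\|B\|_F\ge\rho_U(X)/\sqrt2$ and $|p^*Xq|\ge|g^\top Bh|$.

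For $t>0$, Markov's inequality gives
$$\mathbb P(\|Bh\|_2\le t\|B\|_F)\le\sqrt e\;\mathbb E\exp\Big(-\frac{\|Bh\|_2^2}{2t^2\|B\|_F^2}\Big)=\sqrt e\prod_j\Big(1+\frac{s_j(B)^2}{t^2\|B\|_F^2}\Big)^{-1/2}\le\sqrt e\,t .$$
Conditioning on $h$ gives $\mathbb P(|g^\top Bh|\le t\|Bh\|_2)\le t$. Since $\mathbb E\|p\|_2\|q\|_2\le1$, we also have $\mathbb P(\|p\|_2\|q\|_2>10)\le1/10$.

For $t=1/20$, these three probabilities sum to less than $1/4$. So with probability at least $3/4$ over $(g,h)$,
$$\frac{|p^*Xq|}{\|p\|_2\|q\|_2}\ge\frac{\rho_U(X)}{4000\sqrt2}>L .$$
Now integrate over $X$, and apply tightness for each fixed $(p,q)$. This gives $\frac34\,\mathbb P(\rho_U(X)>6000L)\le\beta/2$. ∎

## 7 Proof of Corollary 1

In all three cases $\mathbb E|u^*Xv|\le1$ for unit $u,v$, by the Cauchy–Schwarz inequality. Tightness follows from Markov's inequality, so only the small-ball condition needs proof.

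We use an elementary fact. If events $A_j$ each have probability at least $b$, and nonnegative weights $\omega_j$ sum to one, then
$$\mathbb P\Big(\sum_j\omega_j\mathbf 1_{A_j}\ge b/2\Big)\ge b/2, \tag{10}$$
because the sum lies in $[0,1]$ and has mean at least $b$.

For a vector $a$ with i.i.d. coordinates, let $a'$ be an independent copy, and put $m=(a+a')/2$ and $h=(a-a')/2$. With independent signs $g_j$, the vector $\tilde a=(m_j+g_jh_j)_j$ has the same law as $a$.

**Lemma 2.** *Let $a$ have i.i.d. nonconstant real coordinates. There is $c>0$, depending only on their law, such that $\mathbb P(|t+w^\top a|\ge c\|w\|_2)\ge c$ for all $t$ and $w$.*

*Proof.* Choose $b\in(0,1)$ with $\mathbb P(|h_j|\ge b)\ge b$. By (10),
$$\mathbb E_g(t+w^\top\tilde a)^2\ge\sum_jw_j^2h_j^2\ge b^3\|w\|_2^2/2$$
with probability at least $b/2$. Apply Lemma 3(a) conditionally on $(a,a')$. ∎

**Part (a).** This is Lemma 2 with $t=0$.

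**Part (b).** We have $4m_jh_j=a_j^2-a_j'^2$, and $z^2$ is not constant. So for some $b\in(0,1)$, the event $F_j=\{|m_j|\ge b,\ |h_j|\ge b\}$ has probability at least $b$.

For a unit vector $w$, write $w^\top m=w_jm_j+T$, where $T$ is independent of $(m_j,h_j)$. Let $w_{-j}$ be $w$ with coordinate $j$ removed. There are two cases.

- If $\|w_{-j}\|_2\le b/4$, then $|w_j|\ge3/4$, and $\mathbb P(|T|\ge b/2)\le1/8$ by Chebyshev's inequality. Given $F_j$, we have $|w^\top m|\ge b/4$ with probability at least $7/8$.
- If $\|w_{-j}\|_2>b/4$, apply Lemma 2 to the remaining coordinates of $m$. Given $F_j$, we have $|w^\top m|\ge cb/4$ with probability at least $c$.

In either case $\mathbb P(|h_j\,w^\top m|\ge c')\ge c'$, where $c'>0$ depends only on the law of $z$.

Let $U$ be symmetric with columns $U_j$. In the multilinear expansion of $\tilde a^\top U\tilde a$, the coefficient of $g_j$ is $2h_jU_j^\top m$. Apply (10) with weights $\|U_j\|_2^2/\|U\|_F^2$. With probability at least $c'/2$,
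$$\mathbb E_g(\tilde a^\top U\tilde a)^2\ge4\sum_j(h_jU_j^\top m)^2\ge2c'^3\|U\|_F^2 .$$
Lemma 3(a), applied conditionally, gives the small-ball condition.

**Part (c).** Put $Z=a^*Ua$ and $\omega^2=(\operatorname{tr}U)^2+\|U\|_F^2$. Formula (16) gives $\mathbb EZ^2\ge\omega^2/2$ and $\mathbb EZ^4\le24\omega^4$. The Paley–Zygmund inequality gives the condition with $\kappa=1/2$ and $\beta=1/384$. ∎

## 8 Proof of Theorem 2

It suffices to prove (3) for $U\in\mathcal E_r$ with $\|U\|_*=1$. Put $f=\|U\|_F$, so that $f\ge1/(8\sqrt r)$. Write
$$Z=a^*Ua,\qquad\rho=\rho_U(aa^*)=a^*|U|a,$$
where $|U|=(U^2)^{1/2}$. Note that $|Z|\le\rho$.

**Step 1: half of the second moment comes from bounded $\rho$.** By (16), $\mathbb EZ^2\ge\frac12((\operatorname{tr}U)^2+f^2)$. The same formula with $t=3$, together with $\operatorname{tr}|U|=1$, gives
$$\mathbb EZ^2\rho\le(\operatorname{tr}U)^2+f^2+2\,\big|\operatorname{tr}U\cdot\operatorname{tr}(U|U|)\big|+2\operatorname{tr}|U|^3\le(\operatorname{tr}U)^2+5f^2\le10\,\mathbb EZ^2 .$$
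Hence $\mathbb EZ^2\mathbf 1\{\rho>20\}\le\mathbb EZ^2/2$, and so
$$\mathbb EZ^2\mathbf 1\{\rho\le20\}\ge f^2/4. \tag{11}$$

**Step 2: decomposition into scales.** Let $\theta_j=20\cdot2^{-j}$, and let $J$ be the least integer with $\theta_J\le1/(32\sqrt r)$. Then $J=O(\log(2r))$ and $\theta_J\le f/4$. On the event $\rho\le20$,
$$Z^2\le\theta_J^2+4\sum_{j=1}^J\theta_j^2\,\mathbf 1\{|Z|\ge\theta_j\}.$$
With $p_j=\mathbb P(|Z|\ge\theta_j,\ \rho\le20)$, inequality (11) therefore implies
$$\sum_{j=1}^J\theta_j^2p_j\ge3f^2/64. \tag{12}$$

**Step 3: Proposition 2 at each scale.** For $1\le j\le J$, take
$$K_j=20/\theta_j=2^j,\qquad b_j=(2^{13}rJ\theta_j^2)^{-1}.$$
These parameters do not depend on $U$. Since $\theta_J>1/(64\sqrt r)$, we have $b_j\le1$. Moreover, $K_j^2/b_j=400\cdot2^{13}rJ$ and $\log(2/b_j)=O(\log(2r))$.

Thus $N\ge Crn\log^3(2r)$ meets the hypothesis of Proposition 2 for every $j$, and also ensures $b_jN/16\ge4^jn$. The total failure probability is at most $\sum_{j\ge1}4e^{-4^jn}\le e^{-n}$.

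Summing a geometric series shows that $\sum_j\theta_j^2\mathbf 1\{|Z|>\theta_j/2\}\le\frac{16}3Z^2$ pointwise. Proposition 2 and (12) now give
$$\frac{16}3\|\mathcal AU\|_2^2\ge\sum_{j=1}^J\theta_j^2\Big(\frac{p_j}3-b_j\Big)\ge\frac{f^2}{64}-\frac1{2^{13}r}\ge\frac{f^2}{128}.$$
This proves (3) with $\gamma=1/30$, and Proposition 1 gives (5). ∎

## 9 Proof of Theorem 3

The sum $\sum_i\xi_iX_i$ can have a large operator norm. We show that the excess comes from observations that carry little noise energy. These observations are set aside only in the analysis.

**Proposition 4.** *Under the moment conditions of Theorem 3, there is a random set $I\subseteq\{1,\dots,N\}$ such that $\mathbb E\sum_{i\notin I}\xi_i^2\le12\sigma^2d$ and, with probability at least $1-e^{-d}$,*
$$\Big\|\sum_{i\in I}\xi_iX_i\Big\|_{\rm op}\le13\,\sigma\nu\sqrt{Nd}.$$

Let $\Delta=\widehat M-M$ and $E=N^{-1}\sum_{i\notin I}\xi_i^2$. Outside an event of probability $\delta+e^{-d}$, we have $E\le12\sigma^2d/(\delta N)$, and the operator norm above is at most $\lambda N/4$. Then
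$$\frac2N\sum_{i=1}^N\xi_i\langle X_i,\Delta\rangle\le\frac\lambda2\|\Delta\|_*+2\sqrt E\,\|\mathcal A\Delta\|_2\le\frac\lambda2\|\Delta\|_*+\frac12\|\mathcal A\Delta\|_2^2+2E .$$
Compare the objective (2) at $\widehat M$ and at $M$, and use (6) with $\tau_r(M)=0$. We obtain
$$\tfrac12\|\mathcal A\Delta\|_2^2+\tfrac\lambda2\|\Delta\|_*\le2\lambda\sqrt r\|\Delta\|_F+2E. \tag{13}$$

If $E\le\lambda\sqrt r\|\Delta\|_F$, then (13) shows that $\Delta\in\mathcal E_r$. In that case (3) and (13) give $\|\Delta\|_F\le8\lambda\sqrt r/\gamma^2$. Otherwise $\|\Delta\|_F<E/(\lambda\sqrt r)$. Substituting $\lambda$ and the bound on $E$ proves the theorem. ∎

### 9.1 Proof of Proposition 4

Rescale so that $\sigma=\nu=1$, and put $\varepsilon=\sqrt{d/N}$. Define the $d\times d$ Hermitian matrices
$$H_i=\begin{pmatrix}0&X_i\\X_i^*&0\end{pmatrix}.$$
For unit vectors $x=(x_1,x_2)$ and $y=(y_1,y_2)$, the $L^2$ norm of $x^*H_iy$ is at most $\|x_1\|_2\|y_2\|_2+\|x_2\|_2\|y_1\|_2\le1$. For fixed $A,B\succeq0$, expanding in eigenvectors gives
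$$\mathbb E\operatorname{tr}(AH_iBH_i)\le\operatorname{tr}A\cdot\operatorname{tr}B,\qquad\mathbb E(\operatorname{tr}AH_i)^2\le(\operatorname{tr}A)^2. \tag{14}$$

**Step 1: the potential.** For Hermitian $S$, let
$$\Phi(S)=\min_{u>\lambda_{\max}(S)}\big\{u+N\operatorname{tr}(u-S)^{-1}\big\}.$$
Then $\Phi(S)\ge\lambda_{\max}(S)$ and $\Phi(0)=2\sqrt{Nd}$. At the minimizer $u$, put $R=(u-S)^{-1}$ and $W=NR^2$. The first-order condition gives $\operatorname{tr}W=1$. By Cauchy–Schwarz, $\operatorname{tr}R\le\varepsilon$.

Let $Y$ be Hermitian with $\operatorname{tr}(RYRY)\le1/4$. Then the eigenvalues of $R^{1/2}YR^{1/2}$ lie in $[-\frac12,\frac12]$, where $(1-x)^{-1}\le1+x+2x^2$. Evaluating the objective for $S+Y$ at the same $u$ gives
$$\Phi(S+Y)\le\Phi(S)+\operatorname{tr}(WY)+2\operatorname{tr}(WYRY). \tag{15}$$

**Step 2: the selection rule.** Start from $S=0$ and process the observations in order. At step $i$, compute $R$ and $W$ from the current $S$. Put $Y=\xi_iH_i$ and
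$$z_i=\operatorname{tr}(WY),\qquad w_i=2\operatorname{tr}(WYRY)\ge0,\qquad Q_i=\operatorname{tr}(RYRY)+\varepsilon^2z_i^2+\varepsilon w_i/2 .$$
If $Q_i\le1/4$, include $i$ in $I$ and add $Y$ to $S$.

Let $\mathbb E_i$ and $\mathbb P_i$ be conditional on the earlier observations. By (14) and the assumptions on the noise,
$$\mathbb E_iz_i=0,\quad\mathbb E_iz_i^2\le1,\quad\mathbb E_iw_i\le2\varepsilon,\quad\mathbb E_iQ_i\le3\varepsilon^2,\quad\mathbb E_i\xi_i^2Q_i\le3\varepsilon^2 .$$
Since $\mathbf 1\{i\notin I\}\le4Q_i$, both $\mathbb P_i(i\notin I)$ and $\mathbb E_i\xi_i^2\mathbf 1\{i\notin I\}$ are at most $12\varepsilon^2$. Summing the latter bound over $i$ proves the first claim.

**Step 3: growth of the potential.** By (15), step $i$ increases $\Phi$ by at most $T_i=(z_i+w_i)\mathbf 1\{i\in I\}$. When $i\in I$, both $|z_i|$ and $w_i$ are at most $1/(2\varepsilon)$. Hence $|\varepsilon T_i|\le1$, and
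$$\mathbb E_iT_i\le\big|\mathbb E_iz_i\mathbf 1\{i\notin I\}\big|+2\varepsilon\le(\sqrt{12}+2)\varepsilon\le6\varepsilon,\qquad\mathbb E_iT_i^2\le2\mathbb E_iz_i^2+\varepsilon^{-1}\mathbb E_iw_i\le4 .$$
Using $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E_ie^{\varepsilon T_i}\le e^{10\varepsilon^2}$. Therefore $\mathbb E\exp(\varepsilon\sum_iT_i)\le e^{10d}$.

By Markov's inequality, $\sum_iT_i\le11d/\varepsilon=11\sqrt{Nd}$ with probability at least $1-e^{-d}$. On that event, the final matrix $S$ satisfies
$$\Big\|\sum_{i\in I}\xi_iX_i\Big\|_{\rm op}=\lambda_{\max}(S)\le\Phi(S)\le13\sqrt{Nd}.\qquad∎$$

## Appendix A: Background results

**Lemma 3 (Quadratic polynomials in signs).** *Let $f$ be a real polynomial of degree at most two in independent uniform signs.*

*(a) $\mathbb P(f^2\ge\mathbb Ef^2/2)\ge\alpha$.*

*(b) If $\mathbb Ef=0$, then $\mathbb P(f\le0)\ge\alpha$.*

*Proof.* Both claims are trivial if $f\equiv0$. Bonami's lemma [19, Section 9.1] states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Part (a) is then the Paley–Zygmund inequality. For (b), Hölder's inequality gives $\mathbb E|f|\ge\|f\|_2^3/\|f\|_4^2\ge\|f\|_2/9$. Since $f$ is centered,
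$$\|f\|_2/18\le\mathbb E\max(-f,0)\le\|f\|_2\,\mathbb P(f<0)^{1/2}.\qquad∎$$

**Lemma 4 (Vapnik's relative deviation bound [2]).** *Let $\mathcal G$ be a class of sets, and let $\Pi_{\mathcal G}(m)$ be its largest number of traces on $m$ points. For $\epsilon>0$,*
$$\mathbb P\big(\exists G\in\mathcal G:\ \mu(G)-\mu_N(G)>\epsilon\sqrt{\mu(G)}\big)\le4\,\Pi_{\mathcal G}(2N)\,e^{-N\epsilon^2/4}.$$

We apply this only to a semialgebraic family, for which the usual measurability conditions hold.

**Lemma 5 (Warren's bound, in the form of [9]).** *Any $m\ge D$ real polynomials of degree at most two in $D$ variables take at most $(16em/D)^D$ sign patterns in $\{-,0,+\}^m$.*

**Moments of designs.** A $t$-design is also a design of every lower order. Its moment $\mathbb E(aa^*)^{\otimes t}$ is a multiple of the projection onto the symmetric subspace (see [10, 13]). Equivalently, for Hermitian $U_1,\dots,U_t$,
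$$\mathbb E\prod_{j=1}^ta^*U_ja=\frac{n^t}{n(n+1)\cdots(n+t-1)}\sum_{\pi\in S_t}\ \prod_{\text{cycles }(j_1\dots j_l)\text{ of }\pi}\operatorname{tr}(U_{j_1}\cdots U_{j_l}). \tag{16}$$
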